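# When More Samples Increase the Generalization Error of the Gibbs Algorithm: A Threshold at Inverse Temperature $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected generalization error of the Gibbs algorithm with inverse temperature $\alpha$ and $n$ samples is bounded by $\mathcal O(\alpha/n)$. We determine how far this decreasing bound can be strengthened to a decrease of the error itself, for losses in $[0,1]$ and large $n$. If $\alpha\le\frac12n^{3/4}$, an additional sample never increases the error, whatever the prior, hypothesis class and data distribution. If $\alpha\ge9n^{3/4}$, we construct finite problems in which it does. Above this threshold, $\Theta(\alpha)$ additional samples are necessary and sufficient to rule out an increase. For $\alpha\le e^{n/4}$, the largest increase is by a factor $1+\Theta(\alpha/n)$, and we find the exact factor in the limit where the sample sizes are proportional to $\alpha$.

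## 1 Introduction

Aminian et al. (2021) showed that the expected generalization error of the Gibbs algorithm equals the symmetrized KL information between the training set and the hypothesis, divided by the inverse temperature. From this identity they derived an upper bound of order $\alpha/n$.

A decreasing upper bound does not show that collecting more data reduces over-fitting on a given problem. The true error may lie far below the bound and rise with $n$. This paper finds the range of temperatures in which that is impossible. Outside this range, it gives matching upper and lower bounds on the size and duration of the rise.

### 1.1 Problem Formulation

A *problem* consists of a hypothesis class $\mathcal W$ with a prior $\pi$, an alphabet $\mathcal Z$ with a distribution $P_Z$, and a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. It is *finite* if $\mathcal W$ and $\mathcal Z$ are finite. For an i.i.d. training set $S=\{Z_i\}_{i=1}^n$, write
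$$L_E(w,S)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad L_P(w)\triangleq\mathbb E\,\ell(w,Z).$$
The Gibbs algorithm draws $W$ from $P^\alpha_{W|S}(dw)\propto e^{-\alpha L_E(w,S)}\pi(dw)$, where $\alpha>0$. Its expected generalization error is
$$g_n\triangleq\mathbb E[L_P(W)-L_E(W,S)].$$
Theorem 1 of Aminian et al. (2021) states that
$$\alpha g_n=I_{\rm SKL}(W;S)=I(W;S)+L(W;S),\tag{1}$$
where $I$ is mutual information and $L$ is lautum information (Palomar & Verdú, 2008).

We compare $g_n$ with $g_m$ for $m>n$, **keeping the problem and $\alpha$ fixed**. Throughout, $\lambda\triangleq\alpha/n$, logarithms are natural, and $c,\lambda_0,n_0$ are positive absolute constants. We write $D$ for the KL divergence and $D_{\rm SKL}$ for the sum of its two directions.

### 1.2 Contributions

Our main result (Theorem 1) is that $g_{n+1}\le g_n$ holds for every problem precisely when $\alpha\lesssim n^{3/4}$. Theorem 2 determines the size and duration of the worst increase above this threshold, up to absolute constants. Theorem 3 gives the exact worst factor in the proportional limit:
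$$\kappa(\lambda)\triangleq\frac{\lambda e^\lambda-e^\lambda+1}{e^\lambda-1-\lambda}.$$

### 1.3 Motivations for Monotonicity

**Guarantees for a given problem:** A comparison between $g_m$ and $g_n$ transfers any bound known at one sample size to larger ones, even when that bound is much smaller than $\alpha/n$.

**Properties of symmetrized KL information:** By (1), each of our results also describes how $I_{\rm SKL}(W;S)$ varies with the number of samples. Our examples exploit the imbalance between its two summands.

### 1.4 Other Related Works

**Generalization error of the Gibbs algorithm:** Raginsky et al. (2016) proved $g_n\le\alpha/(2n)$. Aminian et al. (2021) improved this by a factor $1+C_E$ whenever $0\le C_E\le L(W;S)/I(W;S)$. Wang et al. (2016) and Aminian et al. (2022) expressed the error through divergences between posteriors on neighboring datasets. The closest result on the dependence on $n$ is due to Zhu & Bu (2024), who computed $\lim_n ng_n$ for a fixed problem and fixed $\alpha$.

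**Monotone learning curves:** Loog et al. (2019) showed that the population risk of empirical risk minimization can increase at arbitrarily large sample sizes. Loog & Viering (2022) survey such examples, including Bayesian ones. Sellke & Yin (2025) prove monotonicity for several maximum likelihood estimators. These works concern the risk, whereas we study the gap in (1).

**Techniques:** We use interpolation and cavity arguments of the kind developed for spin glasses (e.g., Guerra & Toninelli, 2002). Our example is in the spirit of the random energy model (Derrida, 1981) and of first-order transitions in learning curves (Seung et al., 1992). Lemma 1 is a known comparison of the two directions of KL divergence (Sason & Verdú, 2016).

## 2 Monotonicity of the Generalization Error

**Theorem 1.** *For every problem and all $\alpha,n$,*
$$g_{n+1}\le\Big(\frac n{n+1}\Big)^{(1-\varepsilon)/2}g_n,\qquad \varepsilon\triangleq e^{12\lambda}\Big(6\lambda+\frac{49}{4}\frac{\alpha^4}{n^3}\Big).\tag{2}$$
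*Moreover, for $n\ge n_0$:*

*(a) If $\alpha\le\frac12n^{3/4}$, every problem satisfies $g_n\ge g_{n+1}\ge g_{n+2}\ge\cdots$.*

*(b) If $\alpha\ge9n^{3/4}$, some finite problem satisfies $g_{n+1}>g_n$.*

**Sketch of Proof:** We move weight continuously from the old samples to the new one. The derivative of the error has two favorable terms: the error itself and a posterior variance. The remaining terms are third and fourth cumulants. The fourth cumulant can be large, but the variance absorbs it at a relative cost of order $\alpha^4/n^3$. Appendix B gives the details. Part (b) uses the example of Section 2.2 and is proved in Appendix C.

### 2.1 General Properties

**Relative decay.** Below the threshold, every problem improves at essentially the square-root rate or faster.

**Corollary 1.** *For every problem and all $m\ge n$, we have $\sqrt m\,g_m\le e^{\varepsilon}\sqrt n\,g_n$.*

*Proof.* At sample size $k\ge n$, the parameter in (2) is at most $\varepsilon n/k$. One step therefore multiplies $\sqrt k\,g_k$ by at most $e^{\varepsilon n/(2k^2)}$, and $\sum_{k\ge n}k^{-2}\le2/n$. ∎

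The exponent $1/2$ is optimal. Take $\pi$ and $P_Z$ uniform on $\{\pm1\}$ and $\ell(w,z)=\mathbf 1\{w\ne z\}$. Then $g_k=\frac12\mathbb E[\bar Z_k\tanh(\alpha\bar Z_k/2)]$, where $\bar Z_k$ is the sample mean. For $\alpha=n^{2/3}$ we have $\varepsilon\to0$, while the central limit theorem gives $g_{2n}/g_n\to2^{-1/2}$.

**Rescaling.** Let $\alpha'\le\alpha$. The loss $(\alpha'/\alpha)\ell$ at inverse temperature $\alpha$ gives the same posteriors as $\ell$ at $\alpha'$, and it multiplies every $g_k$ by $\alpha'/\alpha$. Hence any ratio $g_m/g_n$ attained at $\alpha'$ is also attained at $\alpha$. In particular, the inverse temperatures at which $g_{n+1}\le g_n$ holds for all problems form an interval. Theorem 1 locates its upper endpoint within a factor of 18.

### 2.2 Example: A Mixture of Two Priors on Lookup Tables

Let $Z$ be uniform on $\{1,\dots,M\}$. A hypothesis is a pair $(j,u)\in\{1,2\}\times\{0,1\}^M$, with loss $\ell((j,u),z)=b_ju_z$ for constants $b_j\in(0,1]$. The prior picks component $j$ with probability $\pi_j$ and then draws the entries of $u$ i.i.d. from Bernoulli$(p_j)$. For $b_1=b_2=1$, this is binary classification with the zero-one loss and all labels equal to zero.

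With $k$ samples, put $\mu=\alpha/k$. An entry observed once has posterior mean
$$q_j(\mu)=\frac{p_je^{-b_j\mu}}{1-p_j+p_je^{-b_j\mu}}.$$
With $\mathrm{kl}$ denoting the binary KL divergence, define
$$\gamma_j=b_j(p_j-q_j),\qquad \iota_j=\mathrm{kl}(q_j\|p_j),\qquad \psi_j=\mathrm{kl}(p_j\|q_j).$$
Then $\mu\gamma_j=\iota_j+\psi_j$. This is the per-sample analogue of (1), with $\iota_j$ in the role of mutual information and $\psi_j$ in the role of lautum information.

Appendix C shows that, in the limit $M\to\infty$,
$$g_k=\frac{\gamma_1(\alpha/k)+e^{\beta_k}\gamma_2(\alpha/k)}{1+e^{\beta_k}},\qquad \beta_m-\beta_n=\int_n^m(\iota_1-\iota_2)(\alpha/k)\,dk.\tag{3}$$
The initial log-odds $\beta_n$ can be set freely through $\pi_1,\pi_2$.

Thus additional data moves the posterior toward the component with smaller $\iota_j$, while the error of a component is governed by $\iota_j+\psi_j$. These two rankings can disagree. For small $\lambda$, we arrange $\iota_1-\iota_2\asymp\lambda^3$ and $\gamma_2-\gamma_1\asymp\lambda^2$. One more sample then adds order $\lambda^5$ to the error through reweighting, and removes order $\lambda/n$ within the components. The two effects balance at $\alpha\asymp n^{3/4}$.

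## 3 Tight Bounds on the Size and Duration of an Increase

Let $R(\alpha,n)$ be the smallest $R$ such that $g_m\le Rg_n$ for all problems and all $m\ge n$. Let $T(\alpha,n)$ be the supremum of $m-n$ over all $m>n$ for which some problem has $g_m>g_n$, with $T=0$ if there is no such $m$. In the range of Theorem 1(a), $R=1$ and $T=0$.

**Theorem 2.** (proved in Appendices C and D) *For all $\alpha,n$,*
$$R(\alpha,n)\le\kappa(2\lambda)\le1+\frac{2\alpha}n,\qquad T(\alpha,n)\le200(\alpha+1).$$
*If $n\ge n_0$ and $\alpha\ge9n^{3/4}$, then $T(\alpha,n)\ge c\alpha$. If also $\alpha\le e^{n/4}$, then $R(\alpha,n)\ge1+c\alpha/n$.*

So a constant-factor change in temperature takes $T$ from zero to order $n^{3/4}$. When both sample sizes are proportional to $\alpha$, the worst factor can be found exactly.

**Theorem 3.** (proved in Appendix E) *Fix $\lambda>0$. Let $\alpha=\lambda n$ and $m=\lceil rn\rceil$, and let $n\to\infty$.*

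*(a) For each fixed $r>1$, we have $g_m\le\kappa(\lambda)g_n+o(1)$, uniformly over all problems.*

*(b) For each $K<\kappa(\lambda)$, there are $r>1$ and a sequence of finite problems with zero-one loss such that $\lim g_n>0$ and $\lim g_m/g_n>K$.*

For example, $\kappa(1)=1/(e-2)\approx1.39$.

**Remark 1 (Previous Results).** The bounds of Raginsky et al. (2016) and Aminian et al. (2021) do not compare the errors at two sample sizes. The limit found by Zhu & Bu (2024) gives $g_m/g_n\sim n/m$ for a fixed nondegenerate problem and fixed $\alpha$, but it does not determine the sign of $g_{n+1}-g_n$. Theorem 1 determines this sign for all problems once $n$ exceeds a constant multiple of $1+\alpha^{4/3}$, and shows that no smaller order in $\alpha$ suffices.

## 4 Conclusion

At fixed inverse temperature, the generalization error of the Gibbs algorithm is guaranteed to be non-increasing in the sample size precisely in the regime $\alpha\lesssim n^{3/4}$. Beyond it, the error can rise by a factor $1+\Theta(\alpha/n)$ for $\alpha\le e^{n/4}$, and can still exceed its initial value after $\Theta(\alpha)$ more samples. We have not determined the leading constant of the threshold.

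## A Preliminaries

Put $\xi_i(w)=L_P(w)-\ell(w,Z_i)\in[-1,1]$ and $\bar\xi_k=\frac1k\sum_{i\le k}\xi_i$. Let $\nu$ be the probability measure proportional to $e^{-\alpha L_P}\pi$. For bounded $H:\mathcal W\to\mathbb R$, let $\nu_H$ be the probability measure proportional to $e^H\nu$. Its means, variances and joint cumulants are written $\nu_H(\cdot)$, $\mathrm{Var}_H$ and $\mathrm{cum}_H$. The symbol $\mathbb E$ averages over the samples, and $\operatorname{osc}f=\sup f-\inf f$.

The Gibbs posterior with $k$ samples is $\nu_{\alpha\bar\xi_k}$, so $g_k=\mathbb E\,\nu_{\alpha\bar\xi_k}(\bar\xi_k)$. We use four elementary facts.

- **(F1)** Differentiating a joint cumulant of fixed functions under $\nu_{H+sf}$ with respect to $s$ appends $f$ to its arguments.
- **(F2)** We have $|\log(d\nu_{H'}/d\nu_H)|\le\operatorname{osc}(H'-H)$. Consequently $\mathrm{Var}_{H'}f\le e^{\operatorname{osc}(H'-H)}\mathrm{Var}_Hf$.
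- **(F3)** If $H$ is a function of the samples other than $Z_i$, then $\mathbb E\,\nu_H(\xi_i)=0$.
- **(F4)** $D(\nu_H\|\nu_{H'})=\log\nu(e^{H'})-\log\nu(e^H)-\nu_H(H'-H)$.

Boundedness justifies every exchange of derivatives and integrals below.

## B Proof of (2) and Theorem 1(a)

**Interpolation.** For $0\le y\le\alpha/(n+1)$, put $x=(\alpha-y)/n$, so that $0\le y\le x\le\lambda$. Define
$$X=x\sum_{i=1}^n\xi_i+y\xi_{n+1},\qquad \Phi(t,y)=\mathbb E\log\nu(e^{tX}),\qquad Q(y)=nx^2+y^2,$$
$$G(y)=\partial_t\Phi(1,y),\qquad V(y)=\partial_t^2\Phi(1,y)=\mathbb E\,\mathrm{Var}_X(X).$$
As $y$ crosses its range, $G$ goes from $\alpha g_n$ to $\alpha g_{n+1}$, and $Q$ goes from $\alpha^2/n$ to $\alpha^2/(n+1)$. Also $Q'=-2(x-y)$.

Let $a_1=\mathbb E\,\nu_{tX}(\xi_1)$ and $a_2=\mathbb E\,\nu_{tX}(\xi_{n+1})$. Symmetry among the first $n$ samples gives $\partial_t\Phi=nxa_1+ya_2$ and $\partial_y\Phi=t(a_2-a_1)$. Since $\alpha=nx+y$, comparing the coefficients of $a_1$ and $a_2$ shows that
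$$-Q\,\partial_y\Phi=(x-y)\,t\,\partial_t\Phi+\alpha t\,(ya_1-xa_2).\tag{4}$$

**An exact derivative formula.** Write $H(p,q)=p\xi_1+q\xi_{n+1}+x\sum_{i=2}^n\xi_i$. Apply (F1) and (F3), exchanging $Z_1$ and $Z_{n+1}$ in the case of $a_2$:
$$a_1=tx\int_0^1\mathbb E\,\mathrm{Var}_{tH(sx,y)}(\xi_1)\,ds,\qquad a_2=ty\int_0^1\mathbb E\,\mathrm{Var}_{tH(sy,x)}(\xi_1)\,ds.\tag{5}$$
We have $H(sx,y)-H(sy,x)=(x-y)\zeta_s$, where
$$\zeta_s=s\xi_1-\xi_{n+1}=\ell(\cdot,Z_{n+1})-s\,\ell(\cdot,Z_1)-(1-s)L_P\in[-1,1].$$
Set $H_{s,u}=uH(sx,y)+(1-u)H(sy,x)$. Another application of (F1) gives
$$ya_1-xa_2=t^2xy(x-y)\int_0^1\!\!\int_0^1\mathbb E\,\mathrm{cum}_{tH_{s,u}}(\xi_1,\xi_1,\zeta_s)\,ds\,du.$$
Substitute this in (4) and differentiate at $t=1$:
$$-QG'=(x-y)\big[G+V+\alpha xy\,(3K_3+K_4)\big].\tag{6}$$
Here $K_3$ and $K_4$ are the integrals over $(s,u)\in[0,1]^2$ of $\mathbb E\,\mathrm{cum}_{H_{s,u}}(\xi_1,\xi_1,\zeta_s)$ and $\mathbb E\,\mathrm{cum}_{H_{s,u}}(\xi_1,\xi_1,\zeta_s,H_{s,u})$, respectively.

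**Bounding the cumulants.** Under any probability measure, let brackets denote means, tildes centering, and $\sigma$ standard deviations. Suppose $f$ and $h$ take values in $[-1,1]$. Then $|\mathrm{cum}(f,f,h)|=|\langle\tilde f^2\tilde h\rangle|\le2\sigma_f^2$. By Cauchy–Schwarz,
$$|\mathrm{cum}(f,f,h,H)|=\big|\langle\tilde f^2\tilde h\tilde H\rangle-\langle\tilde f^2\rangle\langle\tilde h\tilde H\rangle-2\langle\tilde f\tilde h\rangle\langle\tilde f\tilde H\rangle\big|\le(4+1+2)\,\sigma_f\sigma_H.$$

Put $v=\mathbb E\,\mathrm{Var}_X(\xi_1)$. For $H=H(p,q)$ with $p,q\in[0,\lambda]$, we have $H-X=(p-x)\xi_1+(q-y)\xi_{n+1}$, whose oscillation is at most $4\lambda$. By (F2) and the exchange of $Z_1$ and $Z_{n+1}$, both $\mathbb E\,\mathrm{Var}_H(\xi_1)$ and $\mathbb E\,\mathrm{Var}_H(\xi_{n+1})$ lie in $[e^{-4\lambda}v,e^{4\lambda}v]$. Equation (5) and the triangle inequality now give, respectively,
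$$Qv\le e^{4\lambda}G,\qquad \big(\mathbb E\,\mathrm{Var}_H(H)\big)^{1/2}\le e^{2\lambda}\big(\sqrt V+2\lambda\sqrt v\big).$$
Every $H_{s,u}$ has this form, so
$$|3K_3+K_4|\le e^{4\lambda}\big[(6+14\lambda)v+7\sqrt{vV}\big].$$

We have $\alpha y=nxy+y^2\le Q$, hence $\alpha xy\le\lambda Q$. Also $Q\le n\lambda^2$ and $6+14\lambda\le6e^{4\lambda}$. The arithmetic–geometric mean inequality therefore yields
$$\alpha xy\,|3K_3+K_4|\le6\lambda e^{8\lambda}Qv+V+\frac{49}4\lambda^2e^{8\lambda}Q^2v\le V+\varepsilon G.$$

**Conclusion.** By (6), $-QG'\ge(1-\varepsilon)(x-y)G=-\frac{1-\varepsilon}2Q'G$. Thus $GQ^{-(1-\varepsilon)/2}$ is non-increasing in $y$, and comparing its endpoints proves (2).

If $\alpha\le\frac12n^{3/4}$, then $\lambda\le\frac12n^{-1/4}$ and $\varepsilon\le e^{12\lambda}(6\lambda+49/64)$, which is less than 1 for $n\ge n_0$. The same hypothesis holds at every larger sample size, so (a) follows. ∎

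## C Example Details and Lower Bounds

### C.1 Derivation of (3)

The $k$ samples are distinct with probability at least $1-k^2/M$. On this event, conditionally on $j$, the posterior mean of $u_z$ is $q_j$ at the observed points and $p_j$ elsewhere. The conditional mean of $L_P-L_E$ is therefore $(1-k/M)\gamma_j(\mu)$.

Direct calculation gives, for $B\sim\text{Bernoulli}(p_j)$,
$$\psi_j(\mu)=\log\mathbb E\,e^{\mu b_j(p_j-B)},\qquad\gamma_j=\psi_j',\qquad\iota_j=\mu\psi_j'-\psi_j.$$
The posterior weight of component $j$ is proportional to
$$\pi_j(1-p_j+p_je^{-b_j\mu})^k=\pi_j\,e^{-\alpha b_jp_j+k\psi_j(\alpha/k)}.$$
Since $\frac d{dk}[k\psi_j(\alpha/k)]=-\iota_j(\alpha/k)$, this proves (3) up to an additive error $\mathcal O(k^2/M)$ in $g_k$.

Each construction below involves finitely many sample sizes. We may therefore calculate with (3) and then choose a sufficiently large finite $M$.

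### C.2 The range $9n^{3/4}\le\alpha\le\lambda_0n$

Take $b_1=b_2=1$. With $\sigma_j^2=p_j(1-p_j)$ and $\tau_j=\sigma_j^2(2p_j-1)$, Taylor expansion gives, uniformly in $p_j$,
$$\gamma_j=\sigma_j^2\mu+\tfrac12\tau_j\mu^2+\mathcal O(\mu^3),\qquad \iota_j=\tfrac12\sigma_j^2\mu^2+\tfrac13\tau_j\mu^3+\mathcal O(\mu^4),\qquad\gamma_j'=\sigma_j^2+\mathcal O(\mu).$$
Let $h=1/(96\sqrt2)$. Choose $p_1>\frac12$ with $\sigma_1^2=\frac18$, and $p_2<\frac12$ with $\sigma_2^2=\frac18+14h\lambda$. Then $\tau_1=12h$ and $\tau_2=-12h+\mathcal O(\lambda)$.

For real $k\in[n,n+\alpha/50]$ we have $\mu=\lambda(1+\mathcal O(\lambda))$, so
$$\gamma_2-\gamma_1=2h\lambda^2(1+\mathcal O(\lambda)),\qquad\iota_1-\iota_2=h\lambda^3(1+\mathcal O(\lambda)).$$
Set $\beta_n=0$ and rewrite (3) as $g_k=\frac12(\gamma_1+\gamma_2)+\frac12(\gamma_2-\gamma_1)\tanh(\beta_k/2)$. For integers $1\le d\le\alpha/50$, using $\lambda-\alpha/(n+d)\le\lambda d/n$, we obtain
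$$g_{n+d}-g_n\ge(1-\mathcal O(\lambda))\,h\lambda^2\tanh\Big(\frac{h\lambda^3d}2\Big)-(1+\mathcal O(\lambda))\frac{\lambda d}{8n}.$$

Put $\Gamma=\frac12h\lambda^2\min\{h\lambda^3d,1\}$. Since $\tanh z\ge0.9\min\{z,\frac12\}$ for $z\ge0$, the first term is at least $(0.9-\mathcal O(\lambda))\Gamma$. Since $n\lambda^4\ge9^4$ and $d\le\lambda n/50$,
$$\frac{\lambda d}{8n}\le\min\Big\{\frac{\lambda^5d}{52488},\frac{\lambda^2}{400}\Big\}\le0.71\,\Gamma,$$
where we used $h^2/2=1/36864$ and $h/2>1/272$. For sufficiently small $\lambda_0$, it follows that
$$g_{n+d}-g_n\ge\Gamma/10>0\qquad\text{for all }1\le d\le\alpha/50.\tag{7}$$

For $n\ge n_0$, the value $\alpha=9n^{3/4}$ lies in the present range and exceeds 50. Taking $d=1$ in (7) and rescaling (Section 2.1) proves **Theorem 1(b)**.

Now take $d=\lfloor\alpha/50\rfloor\ge\alpha/100$. Then $\lambda^3d\ge65$, so $\Gamma\ge h\lambda^2/5$. Also $g_n\le\lambda/4$, because $\psi_j''\le1/4$. Hence $T\ge\alpha/100$ and $R\ge1+c\lambda$ in this range.

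### C.3 The range $\alpha>\lambda_0n$

For $\lambda_0<\lambda<100$, rescaling from $\alpha'=\lambda_0n$ gives both lower bounds of Theorem 2, with a smaller $c$.

For $\lambda\ge100$, take $(p_1,b_1)=(0.9,b)$, $(p_2,b_2)=(0.5,1)$ and $\beta_n=\log b$. Whenever $b\mu\ge4$, we have $q_1\le0.15$, so Pinsker's inequality gives $\iota_1>1$. In the same range, $\iota_2\le\log2<0.7$, $0\le\gamma_1\le b$ and $0.48\le\gamma_2\le0.5$. By (3),
$$g_n\le1.5\,b\quad\text{and}\quad g_m\ge0.24,\qquad\text{provided that } m\le b\alpha/4\ \text{ and }\ 0.3(m-n)\ge\log(1/b).$$
We make two choices of $(b,m)$, each of which meets these conditions for $n\ge n_0$.

- Take $b=1/10$ and $m=\lfloor\alpha/40\rfloor$. Then $m-n\ge\alpha/100\ge n$ and $g_m>g_n$, so $T\ge\alpha/100$.
- If $\alpha\le e^{n/4}$, take $b=8/\lambda$ and $m=2n$. Then $R\ge\lambda/50\ge1+\lambda/100$.

This proves the lower bounds of Theorem 2. ∎

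## D Proof of the Upper Bounds in Theorem 2

Define
$$\theta(u)=\frac{e^u-1-u}{u(e^u-1)},\qquad\theta(0)=\tfrac12.$$
This function decreases on $\mathbb R$, because $\theta'(u)=\frac1{4\sinh^2(u/2)}-\frac1{u^2}<0$ for $u\neq0$. It satisfies $\theta(-u)=1-\theta(u)$ and $\kappa=(1-\theta)/\theta$. For $u>0$, the inequality $e^u\ge1+u+u^2/2$ gives $\kappa(u)\le1+u$, or equivalently $\theta(u)\ge1/(2+u)$.

**Lemma 1** (cf. Sason & Verdú, 2016). *If $|\log(dP'/dP)|\le u$, then*
$$\theta(u)D_{\rm SKL}(P\|P')\le D(P\|P')\le(1-\theta(u))D_{\rm SKL}(P\|P').$$

*Proof.* With $f=\log(dP'/dP)$, we have $D(P\|P')=P(e^f-1-f)$ and $D_{\rm SKL}(P\|P')=P(f(e^f-1))$. The ratio of these nonnegative integrands is $\theta(f)\in[\theta(u),\theta(-u)]$. ∎

Let $U_k(t)=\mathbb E\log\nu(e^{t\bar\xi_k})$. This function is convex, with $U_k(0)=U_k'(0)=0$ and $U_k'(\alpha)=g_k$. The value $U_k(\alpha)$ is the umlaut information of Girardi et al. (2025) between the sample and the hypothesis.

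**Lemma 2.** *Let $k\ge2$, $0\le t\le\lambda k$ and $\theta=\theta(2\lambda)$. Then*
$$U_k(t)\le U_{k-1}\big((1-\tfrac\theta k)t\big),\qquad U_{k-1}\big((1-\tfrac1k)t\big)\le U_k\big((1-\tfrac\theta k)t\big).$$

*Proof.* Let $P=\nu_{t\bar\xi_k}$, $P'=\nu_{t\bar\xi_{k-1}}$ and $P''=\nu_{t\bar\xi_k-(t/k)\xi_k}$.

The exponents of $P'$ and $P$ differ by $\Delta=\frac tk(\bar\xi_{k-1}-\xi_k)$. The term $L_P$ cancels, so $\Delta\in[-\lambda,\lambda]$. Symmetry gives $\mathbb E\,P(\Delta)=0$, and (F3) gives $\mathbb E\,P'(\Delta)=\frac tkU_{k-1}'(t)$. By (F4),
$$\mathbb E\,D(P\|P')=U_{k-1}(t)-U_k(t),\qquad\mathbb E\,D_{\rm SKL}(P\|P')=\tfrac tkU_{k-1}'(t).\tag{8}$$
The exponents of $P$ and $P''$ differ by $\frac tk\xi_k\in[-\lambda,\lambda]$. In the same way,
$$\mathbb E\,D(P''\|P)=U_k(t)-U_{k-1}\big((1-\tfrac1k)t\big),\qquad\mathbb E\,D_{\rm SKL}(P''\|P)=\tfrac tkU_k'(t).\tag{9}$$
By (F2), the lower bound of Lemma 1 applies to both pairs with $u=2\lambda$. To finish, use the convexity inequality $U(t)-\frac{\theta t}kU'(t)\le U((1-\frac\theta k)t)$, with $U=U_{k-1}$ for (8) and $U=U_k$ for (9). ∎

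**Size of an increase.** For $m>n$, let $A=\prod_{k=n+1}^m(1-\theta/k)$, so that $n/m\le A<1$. Iterating the two inequalities of Lemma 2 gives
$$U_m(\alpha/A)\le U_n(\alpha),\qquad U_m(\alpha)\ge U_n\Big(\frac{\alpha n}{mA}\Big).\tag{10}$$
The condition $t\le\lambda k$ holds at each step. Indeed, the first iteration uses $t\le\alpha k/n$, and the second uses $t\le\alpha k/(k-1)$.

By convexity and (10),
$$\alpha\Big(\frac1A-1\Big)g_m\le U_m(\alpha/A)-U_m(\alpha)\le U_n(\alpha)-U_n\Big(\frac{\alpha n}{mA}\Big)\le\alpha\Big(1-\frac n{mA}\Big)g_n.$$
That is,
$$(1-A)\,g_m\le(A-n/m)\,g_n.\tag{11}$$
For $a,b\in[0,1]$, we have $(1-\theta+\theta a)(1-\theta+\theta b)\le1-\theta+\theta ab$. Induction gives $A\le1-\theta+\theta n/m$. Substituting in (11) yields $g_m\le\frac{1-\theta}\theta g_n=\kappa(2\lambda)g_n$.

**Duration of an increase.** Suppose $d=m-n\ge200(\alpha+1)$, and let $n'=\max\{n,\lceil\alpha\rceil\}$. We show that $g_m\le g_n$.

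*Case 1: $m\ge16n'$.* Apply (10) starting from $n'$, so that $\theta\ge\theta(2)>\frac13$. The corresponding product satisfies $A\le(\frac{n'+1}{m+1})^{1/3}\le\frac12$. By (8), $U_k(\alpha)$ is non-increasing in $k$. Using also convexity and $U_m\ge0$,
$$\alpha g_m\le U_m(\alpha/A)-U_m(\alpha)\le U_{n'}(\alpha)\le U_n(\alpha)\le\alpha g_n.$$

*Case 2: $m<16n'$.* Since $m>16\lceil\alpha\rceil$, we have $n'=n$. From $\theta\ge1/(2+2\lambda)$ we get $1-2\theta\le\lambda$. Hence, for $k>n$,
$$\Big(1-\frac\theta k\Big)^2=\Big(1-\frac1k\Big)\Big(1+\frac{1-2\theta+\theta^2/k}{k-1}\Big)\le\Big(1-\frac1k\Big)e^{(\alpha+1)/n^2}.$$
Put $z=d^2/(4nm)$, which satisfies $d^2/(64n^2)\le z\le4$. Then
$$A^2\le\frac nm\,e^{d^2/(200n^2)}\le\frac nm\,e^{z/3}\le\frac nm(1+z)=\Big(\frac{1+n/m}2\Big)^2.$$
So $A-n/m\le1-A$, and (11) gives $g_m\le g_n$. ∎

## E Proof of Theorem 3

### E.1 Upper Bound

To replace $2\lambda$ by $\lambda$, we split the hypothesis class according to population risk. Fix an integer $J$. Partition $\mathcal W$ into at most $J$ measurable sets $\mathcal W_j$ on which $\operatorname{osc}L_P\le1/J$, and discard those of $\nu$-measure zero. Constants in $\mathcal O(\cdot)$ below depend only on $\lambda,r,J$.

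For $u\le\log\lambda$ and $n\le k\le m$, define
$$f_k(u)=U_k(ke^u),\qquad f_k^j(u)=\mathbb E\log\int_{\mathcal W_j}\exp\Big(e^u\sum_{i\le k}\xi_i\Big)d\nu.$$
Changing one sample changes each of these logarithms by at most $\lambda$. By the Efron–Stein inequality, each has variance at most $m\lambda^2$. Comparing the sum of the integrals with the largest one gives
$$0\le f_k(u)-\max_jf_k^j(u)\le\log J+J\lambda\sqrt m.\tag{12}$$

On $\mathcal W_j$ we have $\operatorname{osc}\xi_k\le1+1/J$. Put $\theta=\theta((1+1/J)\lambda)$. Apply (9) and both bounds of Lemma 1 to $\nu$ conditioned on $\mathcal W_j$. This gives
$$\frac\theta k(f_k^j)'\le f_k^j-f_{k-1}^j\le\frac{1-\theta}k(f_k^j)'\quad(n<k\le m),\qquad\text{with }0\le(f_k^j)'\le k\lambda.\tag{13}$$

Fix $j$, put $\delta=n^{-1/2}$, and let $F_k(u)=\delta^{-1}\int_0^\delta f_k^j(u-s)\,ds$. The functions $F_k$ also satisfy (13). Moreover $|F_k-f_k^j|\le k\lambda\delta$ and $|F_k''|\le k\lambda/\delta$. With $e_k=\log\frac k{k-1}=\frac1k+\mathcal O(k^{-2})$, Taylor's theorem gives
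$$F_k(u-(1-\theta)e_k)\le F_{k-1}(u)+\mathcal O(n^{-1/2}),\qquad F_k(u-\theta e_k)\ge F_{k-1}(u)-\mathcal O(n^{-1/2}).$$

Iterate these inequalities from $k=n+1$ to $m$. The arguments only decrease, so they remain at most $\log\lambda$. Then take the maximum over $j$ and use (12). With $\rho=m/n$, we obtain
$$f_m(u-(1-\theta)\log\rho)\le f_n(u)+\mathcal O(\sqrt n),\qquad f_m(u-\theta\log\rho)\ge f_n(u)-\mathcal O(\sqrt n).$$
Choose $e^u=\lambda$ in the first inequality and $e^u=\lambda\rho^{\theta-1}$ in the second:
$$U_m(\alpha\rho^\theta)\le U_n(\alpha)+\mathcal O(\sqrt n),\qquad U_m(\alpha)\ge U_n(\alpha\rho^{\theta-1})-\mathcal O(\sqrt n).$$
The convexity argument that led to (11) now gives
$$(\rho^\theta-1)g_m\le(1-\rho^{\theta-1})g_n+\mathcal O(n^{-1/2}).$$
We have $\rho^\theta-1\ge\theta\log\rho$ and $1-\rho^{\theta-1}\le(1-\theta)\log\rho$, with $\rho\ge r>1$. Therefore
$$g_m\le\kappa\big((1+1/J)\lambda\big)\,g_n+\mathcal O(n^{-1/2}).$$
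Since $g_n\le1$ and $\kappa$ is continuous, letting $n\to\infty$ and then $J\to\infty$ proves (a).

### E.2 Lower Bound

Choose $K'>0$ with $K<K'<\kappa(\lambda)$. In the example of Section 2.2, take $b_1=b_2=1$ and
$$1-p_1=\frac\eta{e^\lambda-1},\qquad p_2=\frac{K'\eta}{1-e^{-\lambda}}.$$
As $\eta\to0$,
$$\psi_1(\mu)=(1-p_1)(e^\mu-1-\mu)+\mathcal O(\eta^2),\qquad\psi_2(\mu)=p_2(e^{-\mu}-1+\mu)+\mathcal O(\eta^2),$$
and these expansions may be differentiated in $\mu$. At $\mu=\lambda$ they give
$$\gamma_1\sim\eta,\qquad\gamma_2\sim K'\eta,\qquad\iota_1\sim(1-\theta(\lambda))\lambda\eta,\qquad\iota_2\sim K'\theta(\lambda)\lambda\eta.$$

Since $K<K'<\kappa(\lambda)$, we can fix $\eta$ so small that $\iota_1(\lambda)>\iota_2(\lambda)$ and $\gamma_2(\lambda)>K\gamma_1(\lambda)$. By continuity, there is $r>1$ such that $\iota_1>\iota_2$ on a neighborhood of $[\lambda/r,\lambda]$ and $\gamma_2(\lambda/r)>K\gamma_1(\lambda)$.

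Set $\beta_n=-\sqrt n$ and $M=n^3$. By (3), $\beta_m-\beta_n$ grows linearly in $n$, so $\beta_m\to\infty$. Hence $g_n\to\gamma_1(\lambda)>0$ and $g_m\to\gamma_2(\lambda/r)>K\gamma_1(\lambda)$, which proves (b). ∎
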